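\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathrm M}
\newcommand{\MM}{\mathbb M}
\newcommand{\one}{\mathbf 1}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of Proposition \ref{#1}.}}

\title{\bf Testing Multivariate Stochastic Dominance under Heavy Tails:\\ Critical Exponents, Minimax Rates and an Adaptive Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ma, Liu and Zhuang introduced bootstrap tests of multivariate stochastic dominance based on entropic center-outward quantiles, and established their validity for compactly supported laws. We determine how heavy the tails may be. Under a directional condition on the tail, automatic in low dimension, the second-order tests remain asymptotically exact when $\Pr(|X|>t)=o(t^{-(d+7)/4})$. For the first-order Kolmogorov--Smirnov test the exponent is $\max\{4,(d+11)/4\}$. The results cover laws whose empirical quantile map does not converge at the parametric rate. Both exponents are sharp in every dimension: under marginally heavier tails, a true null hypothesis can be rejected with probability tending to one along a subsequence. Below the critical exponents we find the minimax exponent of the separation rate, which deteriorates with the dimension although the regularization is fixed. A corrected test keeps its level under dimension-free moment conditions and attains this exponent without knowing the tail index.
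\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

On the real line, first-order stochastic dominance compares quantile functions, and second-order dominance compares their integrals. Ma, Liu and Zhuang \cite{MLZ} carried both orders to $\mathbb R^d$, $d\ge2$. They start from the center-outward quantile function of \cite{Hallin}, which is defined on the unit ball, and average a weight $\rho$ over its contours and regions. Comparing these \emph{contribution functions} defines multivariate stochastic dominance (MSD). The main theorem of \cite[Section 4.2]{MLZ} concerns the entropy-regularized version. It states that Kolmogorov--Smirnov (KS) and Cram\'er--von Mises (CvM) bootstrap tests are consistent, and have the nominal asymptotic level on the boundary of the null hypothesis.

That theorem assumes compact support. Dominance tests, however, are mostly applied to incomes, losses and returns, whose tails are commonly modeled as polynomial.

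\begin{example}[Student and skew-$t$ laws]
The Gaussian and skew-$t$ laws simulated in \cite{MLZ} all have unbounded support. For a bivariate Student or skew-$t$ law, the tail conditions below hold for the second-order tests with more than $9/4$ degrees of freedom, and for the first-order KS test with more than $4$. In dimension $d=13$ these numbers become $5$ and $6$.
\end{example}

\subsection{Existing Approaches}

Three lines of work are relevant.
(i) \textbf{Limit theorems for the map.} Entropic potentials, plans and maps have parametric rates and Gaussian limits when the supports, or the costs, are bounded \cite{GKRS,GLN,GH,RS}. The delta method then gives the results of \cite{MLZ}. The same route is taken in \cite{MLZ2}, where unbounded support is left open.
(ii) \textbf{Light-tail estimates.} Sub-Gaussian laws are treated in \cite{MN} for the entropic cost, and in \cite{WMA} for rates of convergence of the map.
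(iii) \textbf{Direct expansion of functionals.} Without regularization, functionals of a transport map may be asymptotically normal when the map is not. This was shown for finitely supported targets in \cite{SGK}, and for smooth densities on bounded domains of low dimension in \cite{GMS,Kono}. The assumptions of \cite{Kono} exclude the center-outward reference law.

These results do not say at which tail index a dominance test breaks down, or what can be achieved beyond that point.

\subsection{Our Contributions}

An informal calculation locates the difficulty. In a sample of size $n$, an observation of norm $R$ is coupled with a cap of the unit ball of mass about $R^{-(d+1)/2}$. On that cap it moves the empirical quantile map by about $R^{(d+3)/2}/n$. Beyond $R=n^{2/(d+3)}$ the weight can no longer be linearized, and the resulting error is about $R\Pr(|X|>R)$. Comparing this with $n^{-1/2}$ suggests the exponent $(d+7)/4$. We prove the following.

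First, the tests of \cite{MLZ} are valid down to this exponent, or to $\max\{4,(d+11)/4\}$ for the first-order KS test (Proposition \ref{p.test}). No density is required, and the Euclidean norm is allowed as a weight. The result cannot be deduced from a central limit theorem for the map, which may fail even in $L^1$ (Proposition \ref{p.map}).

Second, for the two KS tests these exponents are sharp in every dimension, up to an arbitrarily slowly growing factor in the tail (Proposition \ref{p.fail}).

Third, the dependence on the dimension belongs to the testing problem itself. With $q$ moments, $2<q<(d+7)/4$, the minimax separation rate for second-order dominance is $N^{-2(q-1)/(d+3)+o(1)}$, and there is an analogous rate at first order (Proposition \ref{p.minimax}).

Fourth, an explicit data-driven margin restores the level under dimension-free moment conditions, and the corrected test adapts to $q$ (Propositions \ref{p.corr} and \ref{p.minimax}).

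Several ideas are borrowed. Linearizing the Schr\"odinger system is standard \cite{GKRS,GLN}, and we expand the functional directly in the spirit of \cite{SGK,Kono}. The contact-set bootstrap comes from \cite{LSW,FS,SB}. Our lower bound uses the moment-matching method of \cite{LNS,WY}.

Section 2 gives the assumptions and the expansion of the contribution functions. Section 3 treats the tests, and Section 4 concludes. All proofs are in the appendices.

\section{Entropic MSD under Heavy Tails}

\subsection{Preliminary: entropic quantiles and dominance criteria}

Fix $d\ge2$ and $\varepsilon>0$, and put
\[
m=(d+1)/2,\qquad \br x=1+|x|.
\]
Let $\sigma$ be the uniform law on the unit sphere. The spherical uniform law $U$ is the law of $s=p\theta$, where $p$ is uniform on $[0,1)$ and $\theta\sim\sigma$ is independent of $p$. For a law $P$ with finite second moment, let $\pi$ minimize
\[
\int\tfrac12|s-x|^2\,d\pi+\varepsilon D_{\rm KL}(\pi\,\|\,U\otimes P)
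\]
over the couplings of $U$ and $P$. The \emph{entropic quantile function} is $Q_P(s)=\E_\pi[X\mid S=s]$. We use its smooth version on the open unit ball (Lemma \ref{l.pot}).

\begin{definition}
The first- and second-order \emph{contribution functions} of $P$ are
\[
\M_P(p)=\int\rho(Q_P(p\theta))\,\sigma(d\theta),\qquad \MM_P(p)=\int_0^p\M_P(u)\,du .
\]
We say that $X$ dominates $Y$ at first order if $\M_X\ge\M_Y$ on $(0,1)$, and at second order if $\MM_X\ge\MM_Y$ on $(0,1)$. Values at $p=1$ are defined as limits.
\end{definition}

Let $P_n$ be the empirical law of an i.i.d.\ sample from $P$, and $P_n^B$ its multinomial bootstrap version. The estimators are $\widehat\M=\M_{P_n}$ and $\widehat\MM=\MM_{P_n}$.

\begin{remark}
The averages above are the targets of the estimators in \cite{MLZ}. Since $Q_P$ does not push $U$ forward to $P$, they may differ from the density-weighted integrals displayed in Definition 4 there. As in \cite{MLZ2}, we treat integration against $U$ as exact, and do not analyze the numerical error of a grid.
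\end{remark}

\subsection{Tail conditions}

We consider two cases, indexed by $j\in\{1,2\}$, in which $\M$ is viewed as an element of
\[
\mathbb D_1=L^1(0,1)\qquad\text{or}\qquad\mathbb D_2=\mathcal C[0,1].
\]
Convergence of $\M$ in $\mathbb D_1$ implies uniform convergence of $\MM$. Thus $j=1$ covers both second-order tests and the first-order CvM test, while $j=2$ covers the first-order KS test. Put
\[
q_j=j+\frac{m+1}2,\qquad\text{so that}\qquad q_1=\frac{d+7}4,\quad q_2=\frac{d+11}4 .
\]

\begin{assumption}\label{a.dir}
$\displaystyle\lim_{L\to\infty}\sup_{|\theta|=1}\E\big[|X|^me^{(\theta\cdot X-|X|)/\varepsilon};\,|X|>L\big]=0$.
\end{assumption}

\begin{assumption}\label{a.rho}
The weight $\rho$ is Lipschitz, and is $\mathcal C^2$ away from the origin with $\|\nabla^2\rho(y)\|\le C/|y|$. In addition, one of the following holds:
(a) $\rho$ is $\mathcal C^2$ on $\mathbb R^d$;
(b) $\inf|Q_P|>0$;
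(c) $P$ is not carried by a hyperplane and $Q_P(s_0)=0$ for some $|s_0|<1$, with $s_0\ne0$ if $j=2$.
\end{assumption}

\begin{assumption}\label{a.mom}
If $j=1$, then $\E|X|^{q}<\infty$ for some $q>2$. If $j=2$, then $\E|X|^4<\infty$.
\end{assumption}

\begin{assumption}\label{a.tail}
$t^{q_j}\Pr(|X|>t)\to0$ as $t\to\infty$.
\end{assumption}

\begin{remark}\label{r.dir}
Assumption \ref{a.dir} keeps the far tail from concentrating in narrow cones, and is invariant under translations. It holds if $\E|X|^m<\infty$. It is therefore implied by Assumption \ref{a.tail} when $j=1$, $d\le4$, and when $j=2$, $d\le8$. By \eqref{e.k0} it also holds, in every dimension, if $P$ is bounded above outside a compact set by a rotation-invariant measure with finite first moment. This covers every density that is $O(|x|^{-d-q})$ for some $q>1$.
\end{remark}

\begin{remark}\label{r.rho}
Assumption \ref{a.rho} asks for one more derivative than \cite{MLZ}, but admits the Euclidean norm. If $P$ is not carried by a hyperplane, (b) or (c) holds for all translates of $P$ outside a nowhere dense set. If such a law is symmetric about the origin, then $s_0=0$. The results for $j=2$ then hold with $[p_0,1]$ in place of $[0,1]$, for any $p_0>0$. A restriction is natural here, because for the norm $\widehat\M(0)-\M(0)=|Q_{P_n}(0)|$ is nonnegative.
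\end{remark}

\subsection{Estimation of the contribution functions}

For $R\ge1$ define
\begin{equation}\label{e.delta}
w_{n,R}(x)=|x|^j\one_{|x|>R}+\frac{R^j}{n}\br x^{m+1}\one_{|x|\le R},\qquad \delta_n(R)=\E\,w_{n,R}(X).
\end{equation}
The following expansion holds on both sides of the critical exponent.

\begin{proposition}\label{p.exp}
Under Assumptions \ref{a.dir}--\ref{a.mom} there is a function $v:\mathbb R^d\to\mathbb D_j$ with the following properties.
\begin{itemize}
\item[(i)] $\sqrt n(P_n-P)v$ converges weakly in $\mathbb D_j$ to a centered Gaussian element $\mathbb G_P$. So does $\sqrt n(P_n^B-P_n)v$, conditionally on the data in probability.
\item[(ii)] If $n^c\le R\le n^{1/(m+1)}$ for some $c>0$, then for $\nu=P_n$ and for $\nu=P_n^B$,
\[
\|\M_\nu-\M_P-(\nu-P)v\|_{\mathbb D_j}=O_P(\delta_n(R))+o_P(n^{-1/2}).
\]
\item[(iii)] If Assumption \ref{a.tail} also holds, this remainder is $o_P(n^{-1/2})$. Hence $\sqrt n(\widehat\M-\M_P)\rightsquigarrow\mathbb G_P$, and the bootstrap is consistent.
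\end{itemize}
\end{proposition}

The quantile map itself need not converge at this rate.

\begin{proposition}\label{p.map}
The spherical Student law with $(d+3)/2$ degrees of freedom satisfies Assumptions \ref{a.dir}--\ref{a.tail} for $j=1$ and $\rho=|\cdot|$. For this law, $\sqrt n\,\|Q_{P_n}-Q_P\|_{L^1(U)}$ is not bounded in probability.
\end{proposition}

\section{Hypothesis Tests of MSD}

\subsection{Construction of the tests}

Take independent samples of sizes $N_1$ and $N_2$ from $X$ and $Y$. Let $N=N_1+N_2$ and $r_N=N_1N_2/N$, and suppose that $N_1/N\to\lambda\in(0,1)$. Let $T=\M_Y-\M_X$ or $T=\MM_Y-\MM_X$, according to the order tested. The null hypothesis is $H_0:T\le0$. Write $\widehat T$ and $\widehat T^B$ for the empirical and bootstrap versions of $T$. For $A\subset[0,1]$ put
\[
\mathcal S_A(h)=\sup_{A}h_+,\qquad \mathcal I_A(h)=\int_Ah_+ ,
\]
with $\sup\emptyset=0$. Let $\mathcal F$ be $\mathcal S$ (KS) or $\mathcal I$ (CvM), and omit the subscript when $A=[0,1]$. The contact set $B_0=\{T=0\}$ is estimated by
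\[
\widehat B=\{p:r_N^{1/2}|\widehat T(p)|\le\tau_N(p)\}.
\]
The threshold may depend on the data, provided that $\inf\tau_N\to\infty$ and $r_N^{-1/2}\sup\tau_N\to0$ in probability. Let $\hat c_{1-\alpha}$ be the conditional $(1-\alpha)$-quantile of $\mathcal F_{\widehat B}(r_N^{1/2}(\widehat T^B-\widehat T))$, where $0<\alpha<1/2$. The \emph{bootstrap test} of \cite{MLZ} rejects when $r_N^{1/2}\mathcal F(\widehat T)>\hat c_{1-\alpha}$.

\subsection{Asymptotic results for the bootstrap test}

Let $\mathbb G=\lambda^{1/2}\mathbb G_Y-(1-\lambda)^{1/2}\mathbb G_X$, with independent terms; for the second-order tests, let $\mathbb G$ be the primitive of this process. Put $\Xi=\mathcal F_{B_0}(\mathbb G)$.

\begin{proposition}\label{p.test}
Let both laws satisfy Assumptions \ref{a.dir}--\ref{a.tail}, with $j=2$ for the first-order KS test and $j=1$ for the other three tests.
\begin{itemize}
\item[(i)] Under $H_0$, $r_N^{1/2}\mathcal F(\widehat T)\rightsquigarrow\Xi$. If $\Xi$ is not almost surely zero, the rejection probability tends to $\alpha$.
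\item[(ii)] Under every fixed alternative, the rejection probability tends to one.
\item[(iii)] Let $\rho=|\cdot|$ and let one of the laws have a density. Then $\Xi$ is not almost surely zero as soon as $B_0$ meets $(0,1)$ (KS), or has positive length (CvM).
\end{itemize}
\end{proposition}

If $\Xi=0$, any fixed positive floor on the critical value gives limiting rejection probability zero under $H_0$. The same applies to the corrected test below.

From now on, ``the KS test in case $j$'' means the second-order test if $j=1$ and the first-order test if $j=2$. Its tail exponent cannot be lowered.

\begin{proposition}\label{p.fail}
Let $d\ge2$, $\rho=|\cdot|$ and $q_j^*=\max\{2j,q_j\}$, and let $\omega(t)\to\infty$ arbitrarily slowly. There are two laws with smooth densities, satisfying Assumptions \ref{a.dir} and \ref{a.rho} and having tails $O(\omega(t)t^{-q_j^*})$, for which $H_0$ is true and the KS test in case $j$ satisfies
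\[
\limsup_{N_1=N_2\to\infty}\Pr\big(r_N^{1/2}\mathcal S(\widehat T)>\hat c_{1-\alpha}\big)=1 .
\]
This holds for every choice of $\widehat B$, including $\widehat B=[0,1]$.
\end{proposition}

\subsection{A corrected test and minimax rates}

Assumption \ref{a.tail} adds to Assumption \ref{a.mom} only when $q_j>2j$, that is, when $j=1$, or $j=2$ and $d\ge6$. In these cases the remainder in Proposition \ref{p.exp} can be bounded from the data. For a sample of size $n$ let $\hat\delta=P_nw_{n,R}$ with $R=n^{2/(d+3)}$, and put
\[
\hat\gamma_N=(\hat\delta_X+\hat\delta_Y)\log N .
\]
When $q_j\le2j$, put $\hat\gamma_N=0$. The \emph{corrected test} adds $r_N^{1/2}\hat\gamma_N$ both to $\tau_N$ and to the critical value.

\begin{proposition}\label{p.corr}
Let both laws satisfy Assumptions \ref{a.dir}--\ref{a.mom}. The corrected test is consistent against every fixed alternative. Under $H_0$, if $\Xi$ is not almost surely zero, its rejection probability has upper limit at most $\alpha$. The limit equals $\alpha$ if both laws also have a finite moment of order greater than $q_j$.
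\end{proposition}

To describe its power, take $\rho=|\cdot|$ and $q>2j$. Let $\mathcal P_q$ be the class of laws with
\[
\E|X|^q\le2,\qquad \sup_{|\theta|=1}\E\big[|X|^{m+1/2}e^{(\theta\cdot X-|X|)/\varepsilon}\big]\le2,\qquad \inf|Q_P|\ge\tfrac12 .
\]
These are uniform versions of Assumptions \ref{a.dir}--\ref{a.mom}. With $T$ as for the KS test in case $j$, consider the problem
\begin{equation}\label{e.problem}
T\le0\qquad\text{against}\qquad\mathcal S(T)\ge N^{-b},\qquad\text{both laws in }\mathcal P_q .
\end{equation}
The \emph{risk} of a test is the sum of its worst-case error probabilities of the two kinds. Put
\[
b_j(q)=\min\Big\{\frac12,\ \frac{2(q-j)}{d+3}\Big\}.
\]

\begin{proposition}\label{p.minimax}
\begin{itemize}
\item[(i)] Uniformly over $\mathcal P_q$, $\|\widehat T-T\|_\infty=O_P(N^{-b_j(q)})$. If $b<b_j(q)$, the power of the corrected KS test tends to one uniformly in \eqref{e.problem}. Moreover, the test that rejects when $\mathcal S(\widehat T)>\hat\gamma_N+N^{-1/2}\log N$ has risk tending to zero. Neither test uses $q$.
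\item[(ii)] If $2j<q<q_j$ and $b>b_j(q)$, the risk of every sequence of tests has lower limit at least one.
\end{itemize}
\end{proposition}

Since $b_j(q)<1/2$ exactly when $q<q_j$, no test detects all violations of parametric size below the critical exponent.

\section{Conclusion}

For dominance testing, a fixed entropic regularization removes the curse of dimensionality only when about $d/4$ moments exist. We have located this transition, found the minimax exponent below it, and given a test that is valid on both sides. Three questions remain open here: the regime $\varepsilon\to0$, the exact thresholds of the CvM tests, and the threshold in high dimension without Assumption \ref{a.dir}.

\appendix

\section{Preliminaries}

\subsection{Notation and standard tools}

Replacing $X$ by $X/\varepsilon$ and $\rho$ by $\rho(\varepsilon\,\cdot)$, we take $\varepsilon=1$. This multiplies $R$ by a constant, which affects none of the estimates. Write $\|\cdot\|_r$ for the $L^r(U)$ norm. For $F$ on the open unit ball put
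\[
[F]_1=\|F\|_1,\qquad [F]_2=\sup_{p<1}\int|F(p\theta)|\,\sigma(d\theta).
\]
The spherical average of $F$ has $\mathbb D_j$ norm at most $[F]_j$. Integration along rays gives, for locally Lipschitz $F$,
\begin{equation}\label{e.trace}
[F]_2\le\|F\|_1+\|\nabla F\|_1 .
\end{equation}
We use four standard facts.

\emph{(T1) Doeblin's bound.} Let $G$ be a Markov operator with invariant law $\lambda$, and with transition density at least $c>0$ relative to $\lambda$. Then $G=c\lambda+(1-c)G_1$, where $G_1$ is Markov and preserves $\lambda$. Hence $\sum_{l\ge0}\|G^lh\|_{L^r(\lambda)}\le c^{-1}\|h\|_{L^r(\lambda)}$ whenever $\lambda h=0$ and $1\le r\le\infty$. Here $h$ may be Banach-valued.

\emph{(T2) Rosenthal's inequality} \cite{Ros}. For $r\ge2$ and $\nu=P_n$,
\[
\E|(\nu-P)h|^r\lesssim n^{-r/2}(Ph^2)^{r/2}+n^{1-r}P|h|^r .
\]
This also holds for $\nu=P_n^B$. Apply it conditionally, and then use its version for nonnegative variables, $\E(P_nh^2)^{r/2}\lesssim(Ph^2)^{r/2}+n^{1-r/2}P|h|^r$.

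\emph{(T3) Monotone classes.} If $f_p(x)$ is continuous and nondecreasing in $p$, with envelope $F$, then $\E\sup_p\sqrt n|(P_n-P)f_p|\le C(PF^2)^{1/2}$ with $C$ universal. The subgraphs are nested, so this follows from \cite[Theorems 2.6.7 and 2.14.1]{VW}.

\emph{(T4) Convex functionals.} Let $\Xi$ be a nonnegative continuous convex functional, vanishing at zero, of a centered Gaussian element of a separable Banach space. Its distribution function is continuous on $(0,\infty)$, and strictly increasing there unless $\Xi=0$ almost surely \cite[Theorem 11.1]{DLS}.

\subsection{The Schr\"odinger kernel}

Put $\mathcal Z(x)=\int e^{s\cdot x}U(ds)$, $k_0(s,x)=e^{s\cdot x}/\mathcal Z(x)$, $\mathfrak d(s,s')=1-s\cdot s'$ and $\xi=x/|x|$. Near zero, the density of $\mathfrak d(\cdot,\xi)$ is asymptotic to a multiple of $y^{m-2}$ under $\sigma$, and of $y^{m-1}$ under $U$. Therefore $\int e^{\theta\cdot x}d\sigma\asymp\br x^{1-m}e^{|x|}$ and $\mathcal Z(x)\asymp\br x^{-m}e^{|x|}$. Using $\br x\le\br{px}(1+(1-p)|x|)$, we obtain
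\begin{equation}\label{e.k0}
k_0(s,x)\asymp\br x^me^{-|x|\mathfrak d(s,\xi)},\qquad
\int k_0(p\theta,x)\,d\sigma\lesssim\br xe^{-(1-p)|x|/2},\qquad
[k_0(\cdot,x)]_j\lesssim\br x^{j-1}.
\end{equation}
Since $2\mathfrak d(s,s')=|s-s'|^2+2-|s|^2-|s'|^2$, we also have
\begin{equation}\label{e.tri}
\tfrac12|s-s'|^2\le\mathfrak d(s,s')\le2\mathfrak d(s,\xi)+2\mathfrak d(s',\xi).
\end{equation}

Let $\mathcal K_L$ be the set of laws with $\sup_{|s|\le1}\int_{|x|>L}k_0(s,x)P(dx)\le1/2$. By convexity the supremum may be taken over the sphere. So under Assumption \ref{a.dir} it tends to zero as $L\to\infty$.

\begin{lemma}\label{l.pot}
Let $P\in\mathcal K_L$ have finite second moment. Its entropic plan has density $k(s,x)=e^{s\cdot x-\psi(s)-\phi(x)}$ relative to $U\otimes P$, where
\[
\int k(s,x)U(ds)=1\quad(x\in\mathbb R^d),\qquad\int k(s,x)P(dx)=1\quad(|s|<1),
\]
$\phi(0)=0$ and $|\psi|\le2L+\log2$. In particular $k\asymp k_0$, with constants depending only on $L$.
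\end{lemma}

\begin{proof}
For compactly supported $P$, continuous potentials solving the two equations exist \cite{Nutz}. Normalize $\phi(0)=0$. The first equation shows that $|\phi(x)|\le|x|$ and $e^{-\phi(x)}\le\sup e^\psi/\mathcal Z(x)$. Integrating the definition of $\mathcal K_L$ in $s$ gives $P(|x|\le L)\ge1/2$. The second equation now yields
\[
\tfrac12e^{-2L}\le e^{\psi(s)}\le e^{2L}+\tfrac12\sup e^\psi ,
\]
which proves the bound. For general $P$, move the mass outside a large ball to the origin. The resulting functions $\psi$ are convex and uniformly bounded, so a subsequence converges locally uniformly on the open ball. Both equations pass to the limit by bounded convergence, since $k_0(s,\cdot)$ is bounded for $|s|<1$. Finally, the objective at any coupling $\pi'$ equals $D_{\rm KL}(\pi'\|\,k\,U\otimes P)$ plus a constant, which identifies the minimizer.
\end{proof}

For a signed measure $\mu$, a function $h$ of $s$ and a function $g$ of $x$, write
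\[
K\mu(s)=\int k(s,x)\mu(dx),\qquad K^*h(x)=\int k(s,x)h(s)U(ds),\qquad A_g=K(gP),\qquad Gh=A_{K^*h}.
\]
Then $Q=A_x$ and $\nabla_sk=(x-Q)k$. Hence $\nabla A_g=A_{gx}-A_gQ$, and $\nabla Q$ is the covariance matrix of $k(s,\cdot)P$. The operator $G$ is Markov and symmetric in $L^2(U)$. Its density $\int k(s,x)k(s',x)P(dx)$ is at least $c(L)>0$, so (T1) applies. If $P$ is not carried by a hyperplane, then $\nabla Q\ge cI$, because $k$ is bounded below for bounded $x$. In case (c) of Assumption \ref{a.rho} this gives $|Q(s)|\ge c|s-s_0|$.

Objects attached to a second law $P'$ carry a prime. With $f$ proportional to $e^{\psi-\psi'}$ and $\int f\,dU=1$, we have
\begin{equation}\label{e.ratio}
k'(s,x)=\frac{f(s)\,k(s,x)}{K^*f(x)} .
\end{equation}

\section{Proofs}

The first lemma removes outlying mass. Only one of its two laws has to lie in $\mathcal K_L$. This matters because the full empirical law need not do so.

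\begin{lemma}\label{l.cont}
Let $P\in\mathcal K_L$ be carried by $\{|x|\le R\}$, where $R\ge1$. Let $P'=(1-t)P+\nu_1$, where $\nu_1\ge0$ has mass $t$ and is carried by $\{|x|>R\}$. Suppose that $P'$ has finite second moment and lies in some $\mathcal K_{L'}$. Then
\[
\|f-1\|_1\le Ct,\qquad[Q'-Q]_j\le C\int|x|^jd\nu_1,
\]
where $C$ depends only on $L$ and $d$.
\end{lemma}

\begin{proof}
By \eqref{e.ratio} and Jensen's inequality, $1\ge(1-t)\int k'dP\ge(1-t)f/Gf$. Thus $f-Gf\le tf$. As $f-Gf$ has mean zero, $\|f-Gf\|_1\le2t$, and (T1) gives the first bound. It follows that
\[
\iint|k'-k|\,dU\,dP\le\int|1-K^*f|\,dP+\|f-1\|_1\le Ct .
\]
The signed measures $\gamma_s=k'(s,\cdot)P'-k(s,\cdot)P$ therefore satisfy
\[
\iint(R+|x|)^j\,|\gamma_s|(dx)\,U(ds)\lesssim R^jt+\int|x|^jd\nu_1\lesssim\int|x|^jd\nu_1 .
\]
This settles $j=1$. For $j=2$, use \eqref{e.trace} and
\[
|\nabla Q'-\nabla Q|\le\int|x|^2d|\gamma_s|+|Q'-Q|^2+2R|Q'-Q|\lesssim\int(R+|x|)^2d|\gamma_s|.\qedhere
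\]
\end{proof}

\noindent{\bf A hybrid law.}
Let $P$ satisfy Assumptions \ref{a.dir} and \ref{a.mom}, and let $\nu$ and $R$ be as in Proposition \ref{p.exp}(ii). Choose $L$ with $\sup_s\int_{|x|>L}k_0\,dP\le1/50$. Put $t=P(|x|>R)$ and $t_n=\nu(|x|>R)$. Let $P^R$ and $\nu^R$ be the laws conditioned on $\{|x|\le R\}$. We join the empirical bulk to the population tail:
\[
P'=(1-t)\nu^R+\one_{|x|>R}P,\qquad\mu=P'-P=(1-t)(\nu^R-P^R).
\]
Let $\mathcal E$ be the event that $t_n\le1/2$ and $\nu^R,P'\in\mathcal K_L$. We claim that $\Pr(\mathcal E)\to1$. Take a $1/R$-net of the unit ball with $O(R^d)$ points. Moving $s$ to the net changes $k_0(s,x)$, $|x|\le R$, by a factor at most $e$. At a net point, $k_0\one_{L<|x|\le R}$ is bounded by $CR^m$ and has mean at most $1/50$. By Bernstein's inequality, applied twice for the bootstrap, its $\nu$-integral exceeds $1/20$ with probability at most $2e^{-cn/R^m}$. A union bound and $\E t_n=t\to0$ prove the claim.

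Expectations involving $\mu$ are restricted to $\mathcal E$. On this event,
\begin{equation}\label{e.mu}
\mu h=\frac{1-t}{1-t_n}(\nu-P)h^\circ,\qquad h^\circ=(h-P^Rh)\one_{|x|\le R}.
\end{equation}
So (T2) holds for $\mu h$, with $h\one_{|x|\le R}$ on the right-hand side. By Lemma \ref{l.pot}, also $f\asymp1$, $k'\asymp k$ and $KP'\le C$. Put
\begin{gather*}
a=1-f,\qquad a_\mu=\sum_{l\ge0}G^lK\mu,\qquad\tilde\mu=\mu+(K^*a_\mu)P,\\
\Delta_g=A'_g-A_g,\qquad D_g(s)=\int(g(x)-A_g(s))\,k(s,x)\,\tilde\mu(dx),\qquad\mathcal R_g=\Delta_g-D_g .
\end{gather*}
Here $D_g$ is the linearization of $\Delta_g$. Note that $K\tilde\mu=a_\mu$, and that $a$ and $a_\mu$ are bounded by a constant. Finally let $\mathfrak m=\E[\br X^{m+1};|X|\le R]$ and $V=\mathfrak m/n$.

\begin{lemma}\label{l.second}
If $|g(x)|\le\br x\one_{|x|\le R}$, then $\E\|\Delta_g\|_2^2+\E\|\mathcal R_g\|_1\lesssim RV$.
\end{lemma}

\begin{proof}
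\emph{An exact equation.} By \eqref{e.ratio}, $k'=fk+k'K^*a$. Hence, for every $g$,
\begin{equation}\label{e.exact}
\Delta_g=-aA_g+fK(g\mu)+\int g\,k'K^*a\,dP' .
\end{equation}
Taking $g=1$ gives $a=fK\mu+\tilde Ga$, where $\tilde G$ is the Markov operator with density $\int k'(s,x)k(s',x)P'(dx)\ge c$. Its invariant law is proportional to $U/f$. Since $\int a\,dU=0$, (T1) yields
\begin{equation}\label{e.apriori}
\|a\|_r\lesssim\|K\mu\|_r,\qquad1\le r\le\infty .
\end{equation}

\emph{Moments.} We have $\int k^r\,dU\lesssim\br x^{m(r-1)}$. By (T2),
\begin{equation}\label{e.L2}
\E\|K(h\mu)\|_2^2\lesssim n^{-1}\E[h(X)^2\br X^m;|X|\le R].
\end{equation}
In particular $\E\|a\|_2^2\lesssim V$ and $\E\|K(g\mu)\|_2^2\lesssim RV$. Now let $r=2(m+1)/m$. Jensen's inequality for the law $k(s,\cdot)P$ gives $\int(\int_{|x|\le R}k^2dP)^{r/2}dU\lesssim\mathfrak m$. Also $m(r-1)=m+2$ and $R\lesssim n^{1/m}$. So (T2) and \eqref{e.apriori} give
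\[
\E\|a\|_r^r\lesssim n^{-r/2}\mathfrak m+n^{1-r}R\,\mathfrak m\lesssim n^{-r/2}\mathfrak m .
\]

\emph{The bound on $\Delta_g$.} Use $g^2\le2R|g|$, Jensen's inequality, and H\"older's inequality with $1/(m+1)+2/r=1$. The squared $L^2$ norms of the first and third terms of \eqref{e.exact} are then at most
\[
CR\big(\|g\|_{L^{m+1}(P)}+\|g\|_{L^{m+1}(P')}\big)\|a\|_r^2 .
\]
Since $\E P'|g|^{m+1}\le2\mathfrak m$, a second use of H\"older's inequality bounds the expectation by $CR\,\mathfrak m^{1/(m+1)}n^{-1}\mathfrak m^{m/(m+1)}=CRV$.

\emph{The bound on $\mathcal R_g$.} We show that $\E\|\mathcal R_g\|_1\lesssim V$ whenever $|g|\le1$, which suffices by linearity. From \eqref{e.exact},
\begin{align*}
\mathcal R_g&=-(a-a_\mu)A_g+\int g\,k\,K^*(a-a_\mu)\,dP+e_g,\\
e_g&=-aK(g\mu)+\int g\,(k'-k)K^*a\,dP'+\int g\,k\,K^*a\,d\mu .
\end{align*}
As $\mathcal R_1=0$, we have $(I-G)(a-a_\mu)=e_1$. By (T1), $\|\mathcal R_g\|_1\lesssim\|e_1\|_1+\|e_g\|_1$. Since $|k'-k|\lesssim k(|a|+|K^*a|)$,
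\[
\|e_g\|_1\lesssim\|a\|_2\big(\|K(g\mu)\|_2+\|a\|_2+\|\Theta\|_2\big),\qquad
\Theta(s')=\int\big|\mu\big(g\,k(s,\cdot)k(s',\cdot)\big)\big|\,U(ds).
\]
It remains to show that $\E\|\Theta\|_2^2\lesssim V$. For $z=1,2,4,\dots$ let $S_z=\{z\le\br x<2z,\ |x|\le R\}$. On $S_z$, \eqref{e.k0} and \eqref{e.tri} give
\[
k(s,x)k(s',x)\lesssim z^{3m/2}k(s',x)^{1/2}e^{-z\mathfrak d(s,s')/4}.
\]
Moreover $\int e^{-z\mathfrak d(s,s')/4}U(ds)=e^{-z/4}\mathcal Z(zs'/4)\lesssim z^{-m}$. By Minkowski's inequality and (T2),
\[
(\E\,\Theta(s')^2)^{1/2}\lesssim n^{-1/2}\sum_zz^{m/2}\Big(\int_{S_z}k(s',x)P(dx)\Big)^{1/2}.
\]
The $L^2(U)$ norm of the right-hand side is at most $n^{-1/2}\sum_z(z^mP(S_z))^{1/2}$. By the Cauchy--Schwarz inequality, this is at most $CV^{1/2}$.
\end{proof}

Write $\bar x=x\one_{|x|\le R}$, $\Delta=\Delta_{\bar x}$ and $\chi(y)=\min(|y|,|y|^2)$.

\begin{lemma}\label{l.map}
\begin{itemize}
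\item[(i)] $[Q_\nu-Q-\Delta]_j+[\Delta-D_x]_j+[\chi(\Delta)]_j=O_P(\delta_n(R))$.
\item[(ii)] For fixed $p_1<1$, $\sup_{|s|\le p_1}|\Delta(s)|=O_P(V^{1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $W=A_{|x-\bar x|}$. By \eqref{e.k0}, $[W]_j\lesssim\E[|X|^j;|X|>R]$. Since $P'=P$ outside the ball of radius $R$, each of $\Delta_{x-\bar x}$, $D_{x-\bar x}$ and $\mathcal R_{x-\bar x}$ is at most $CW$ in norm. Also $|Q|,|Q'|\le R+CW$. Lemma \ref{l.cont}, applied to the pairs $(\nu^R,\nu)$ and $(\nu^R,P')$, gives $[Q_\nu-Q']_j=O_P(\delta_n(R))$. So only $\mathcal R_{\bar x}$ and $\chi(\Delta)$ remain to be bounded. For $j=1$, Lemma \ref{l.second} does this.

For $j=2$ we use \eqref{e.trace}. Let $g$ be a coordinate of $\bar x$. Differentiation gives $\nabla D_g=D_{gx}-D_gQ-A_gD_x$ and
\[
\nabla\Delta_g=\Delta_{gx}-\Delta_gQ'-A_g\Delta_x,\qquad
\nabla\mathcal R_g=\mathcal R_{gx}-\mathcal R_gQ-A_g\mathcal R_x-\Delta_g\Delta_x .
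\]
The functions $A_g,\Delta_g,\mathcal R_g$ are bounded by $CR$, and $|\nabla\chi(y)|\le2\min(1,|y|)$. Hence
\begin{align*}
|\nabla\mathcal R_{\bar x}|&\lesssim|\mathcal R_{\bar x\bar x^\top}|+R|\mathcal R_{\bar x}|+|\Delta|^2+RW,\\
|\nabla\chi(\Delta)|&\lesssim R^{-1}|\Delta_{\bar x\bar x^\top}|^2+R|\Delta|^2+RW .
\end{align*}
Lemma \ref{l.second} applies to the entries of $\bar x$ and of $\bar x\bar x^\top/R$. Both right-hand sides thus have expected $L^1$ norm at most $C(R^2V+\E[|X|^2;|X|>R])=C\delta_n(R)$.

(ii) For $|s|\le p_1$, the kernels $k$ and $k'$ decay exponentially in $x$, while $|K^*a|\lesssim\br x^m\|a\|_1$. By \eqref{e.exact} with $g=1$ and $g=\bar x$,
\[
|\Delta|\lesssim|K\mu|+|K(\bar x\mu)|+\|a\|_1
\]
on this ball. All $s$-derivatives of $e^{\psi(s)}k(s,x)$ and of $xe^{\psi(s)}k(s,x)$ are bounded there, uniformly in $x$. The Sobolev embedding and (T2) show that the first two terms have supremum $O_P(n^{-1/2})$. The third is $O_P(V^{1/2})$, and $V\gtrsim1/n$.
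\end{proof}

The last argument works with $p_1=1$ for any two laws carried by a fixed ball. For such laws,
\begin{equation}\label{e.compact}
\sup|Q'-Q|=O_P(n^{-1/2})\quad\text{if}\quad\E\big((P'-P)h\big)^2\lesssim\|h\|_\infty^2/n\ \text{ for all bounded }h .
\end{equation}

\pf{p.exp}
\emph{The influence function.} Set $\nabla\rho(0)=0$ if it is undefined, and let
\[
\ell_p(x)=\int\nabla\rho(Q(p\theta))\cdot(x-Q(p\theta))\,k(p\theta,x)\,\sigma(d\theta).
\]
Then $P\ell_p=0$. For $j=1$, choose $\gamma\in(0,1)$ with $\E|X|^{2+\gamma}<\infty$ and let $\mathbb W_1=L^2((1-p)^{1-\gamma}dp)$. Let $\mathbb W_2$ be the Sobolev space $W^{1,1}(0,1)$. Each $\mathbb W_j$ is separable and embeds continuously in $\mathbb D_j$. We claim that $\ell\in L^2(P;\mathbb W_j)$.

For $j=1$, \eqref{e.k0} gives $(1-p)^{1-\gamma}\int k(p\theta,x)d\sigma\lesssim\br x^\gamma$. By the Cauchy--Schwarz, H\"older and Jensen inequalities,
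\[
P\|\ell\|_{\mathbb W_1}^2\lesssim\E_\pi\big[\br X^\gamma|X-Q(S)|^2\big]\lesssim\E\br X^{2+\gamma}.
\]
For $j=2$, differentiation in $p$ gives
\[
\|\ell(x)\|_{\mathbb W_2}\lesssim\int\Big(1+|x-Q|^2+\|\nabla Q\|+\|\nabla^2\rho(Q)\|\,\|\nabla Q\|\,|x-Q|\Big)k\,dU .
\]
By Jensen's inequality it suffices to bound the terms in the bracket in $L^2(\pi)$. For the first three this follows from $\E|X|^4<\infty$. For the last, let $\mathfrak a_l=A_{\br x^l}$. On $\{s\cdot x\le|x|/2\}$ the function $\br xk$ is bounded, and elsewhere $|x|\le2s\cdot x$. Thus $\mathfrak a_1\lesssim\br Q$. Wherever $\|\nabla^2\rho(Q)\|\lesssim1/\br Q$, the conditional second moment of the last term given $S$ is therefore at most $C\mathfrak a_2^3/\mathfrak a_1^2$. By H\"older's inequality this is at most $C\mathfrak a_4$, which is integrable. This covers cases (a) and (b), and case (c) outside a ball $\{|s|\le p_1\}$ with $|s_0|<p_1<1$. That ball contributes at most $C\int|s-s_0|^{-1}dU$ to $\|\ell(x)\|_{\mathbb W_2}$, uniformly in $x$. The integral is finite because $s_0\ne0$ and $d\ge2$. The claim follows.

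By (T1),
\[
v=\ell+K^*\sum_{l\ge0}G^lA_\ell
\]
belongs to $L^2(P;\mathbb W_j)$. It satisfies $Pv=0$ and $\ell=v-K^*A_v$. Symmetry of $G$ gives
\begin{equation}\label{e.infl}
\int\nabla\rho(Q(p\theta))\cdot D_x(p\theta)\,\sigma(d\theta)=\tilde\mu\ell_p=\mu v_p .
\end{equation}

\emph{Part (i).} For every $h\in L^2(P;\mathbb W_j)$,
\begin{equation}\label{e.max}
\E\|\sqrt n(P_n-P)h\|_{\mathbb D_j}+\E\|\sqrt n(P_n^B-P_n)h\|_{\mathbb D_j}\lesssim\|h\|_{L^2(P;\mathbb W_j)} .
\end{equation}
For $j=1$ this is a variance computation in a Hilbert space. For $j=2$, write $h_p-h_0$ as a difference of two nondecreasing functions of $p$ and use (T3). The bootstrap term is treated conditionally. Now approximate $v$ in $L^2(P;\mathbb W_j)$ by functions taking finitely many values. The multinomial central limit theorem and its bootstrap version apply to these, and \eqref{e.max} transfers both to $v$.

\emph{Part (ii).} Assumption \ref{a.rho} implies
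\[
|\rho(y+z)-\rho(y)-\nabla\rho(y)\cdot z|\lesssim\min(|z|,|z|^2/|y|).
\]
Indeed, use the Hessian bound if $|z|\le|y|/2$, and the Lipschitz bound otherwise. In case (a) the left-hand side is also at most $C\chi(z)$. Take $y=Q$ and $z=\Delta$. The error is at most $C\chi(\Delta)$, except on the ball $\{|s|\le p_1\}$ in case (c). There it is at most $C|\Delta|^{2-\beta}|s-s_0|^{\beta-1}$, for any $\beta\in(0,1)$.

The last factor has finite $[\,\cdot\,]_j$ norm. For $j=1$ use $|p\theta-s_0|\ge|p-|s_0||$, and for $j=2$ use $|p\theta-s_0|\ge\frac12|s_0|\,|\theta-s_0/|s_0||$. By Lemma \ref{l.map}(ii), the ball contributes $O_P(V^{1-\beta/2})$. For small $\beta$ this is $O_P(RV)$, because $V\gtrsim1/n$ and $R\ge n^c$. Lemma \ref{l.map}(i) and \eqref{e.infl} now give
\begin{equation}\label{e.main}
\|\M_\nu-\M_P-\mu v\|_{\mathbb D_j}=O_P(\delta_n(R)).
\end{equation}
Since $v^\circ\to v$ in $L^2(P;\mathbb W_j)$, \eqref{e.mu} and \eqref{e.max} show that $\mu v=(\nu-P)v+o_P(n^{-1/2})$. If $s_0=0$ and $p$ is restricted to $[p_0,1]$, as in Remark \ref{r.rho}, the proof for case (b) applies.

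\emph{Part (iii).} Let $\kappa=\max(m+1,2j)$. Assumptions \ref{a.mom} and \ref{a.tail} give $\Pr(|X|>t)=o(t^{-j-\kappa/2})$, and hence
\[
\E[|X|^j;|X|>R]=o(R^{-\kappa/2}),\qquad\mathfrak m\le\E[\br X^\kappa;|X|\le R]=O(R^{\kappa/2-j}).
\]
When $\kappa=2j$, the second bound is Assumption \ref{a.mom}. Take $R=\iota_nn^{1/\kappa}$. Then $\sqrt n\,\delta_n(R)\le o(1)\iota_n^{-\kappa/2}+C\iota_n^{\kappa/2}$, which tends to zero if $\iota_n\to0$ slowly enough. \qed

\pf{p.map}
The tail index is $m+1>q_1$, so the assumptions hold by Remarks \ref{r.dir} and \ref{r.rho}. With $R$ as in the last proof, Lemma \ref{l.map} gives $\|Q_{P_n}-Q-D_x\|_1=o_P(n^{-1/2})$. Since $\E\br X^m<\infty$, \eqref{e.L2} gives
\[
\|D_x-K(x\mu)\|_1\le2(\E|X|^2)^{1/2}\|a_\mu\|_2=O_P(n^{-1/2}).
\]
On each ball $\{|s|\le p\}$, $p<1$, the process $\sqrt nK(x\mu)$ converges weakly in $L^2(U)$ to a centered Gaussian field $\mathbb H$ with $\E|\mathbb H(s)|^2=\int|x|^2k^2dP-|Q(s)|^2$. The function $Q$ is bounded, by \eqref{e.k0} and rotation invariance. Put $z=(1-|s|)^{-1}$. The points with $z\le|x|\le2z$ that lie within angle $z^{-1/2}$ of $s$ have mass of order $z^{-2m}$, and $k\asymp z^m$ on them. So $\E|\mathbb H(s)|\gtrsim(1-|s|)^{-1}$ near the sphere, and $\E\int_{|s|\le p}|\mathbb H|\,dU\to\infty$ as $p\to1$. By the Paley--Zygmund inequality, the norm of a Gaussian element exceeds half its mean with probability at least a universal constant. The claim follows. \qed

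\pf{p.test}
By Proposition \ref{p.exp}, $r_N^{1/2}(\widehat T-T)$ converges weakly to $\mathbb G$, and so does $r_N^{1/2}(\widehat T^B-\widehat T)$ conditionally. The space is $L^1(0,1)$ for the first-order CvM test, and $\mathcal C[0,1]$ otherwise.

(i) The maps $h\mapsto\mathcal F(r_N^{1/2}T+h)$ are 1-Lipschitz and converge pointwise to $\mathcal F_{B_0}$. The maps $\mathcal F_{\widehat B}$ are 1-Lipschitz and have the same pointwise limit in probability. For KS this holds because, for each $\eta>0$, $B_0\subset\widehat B\subset\{|T|\le\eta\}$ with probability tending to one. For CvM it holds because the length of $\widehat B\triangle B_0$ tends to zero in probability, by Markov's inequality. By tightness, the statistic and its bootstrap version both converge in law to $\Xi$.

If $\Xi$ is not almost surely zero, it dominates a nondegenerate centered Gaussian variable of the form $\mathbb G(p)$ or $\int_A\mathbb G$. So $\Pr(\Xi=0)\le1/2<1-\alpha$. By (T4), $\hat c_{1-\alpha}$ converges in probability to the $(1-\alpha)$-quantile of $\Xi$, which is a continuity point. This proves (i).

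(ii) The critical value is $O_P(1)$, and $\mathcal F(\widehat T)\to\mathcal F(T)>0$ in probability.

(iii) Let $P$ have a density, and suppose that $v_p=0$ almost surely for some $p\in(0,1)$. Then $\ell_p=0$ almost surely. Hence the real analytic function
\[
e^{\phi(x)}\ell_p(x)=\int\big[\nabla\rho(Q)\cdot\nabla_s(e^{s\cdot x-\psi})\big](p\theta)\,\sigma(d\theta)
\]
vanishes identically. Differentiating at $x=0$, we may replace $e^{s\cdot x}$ by any polynomial in $s$, and then by any $\mathcal C^1$ function on $\{|s|\le p\}$. The choice $\psi e^\psi$ gives $\int|Q(p\theta)|d\sigma=0$, which contradicts the injectivity of $Q$. The same argument applies to $\int_0^pv_u\,du$. Thus $\mathbb G$ has positive variance on $(0,1)$, almost everywhere in the $L^1$ case, and (iii) follows. \qed

\pf{p.fail}
Fix a unit vector $e$. We construct a rotation-invariant vector $Z$ and use the law of $e+Z$, whose quantile function is $e+Q_Z$. For a law $\nu$ of $Z$, let $\Phi_\nu$ be the contribution function of $e+Z$, of second order if $j=1$ and of first order if $j=2$. Decreasing $\omega$, we may assume that for large $t$ it is nondecreasing, $\omega(t)\le\log t$, and $\omega(t)/t$ is nonincreasing.

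For a rotation-invariant law, $Q(p\theta)=g(p)\theta$ with $g(0)=0$, and $g'(p)$ is the variance of $\theta\cdot x$ under $k(p\theta,\cdot)P$. Its translate by $\beta e$ has $\M=h_\beta\circ g$, where $h_\beta(r)=\int|\beta e+r\theta|\,d\sigma$. For $0<r\le1/2$ and $3/4\le\beta\le3/2$ we have $h_\beta''\asymp1$ and $h'_\beta(0)=0$. So $h_\beta'(r)\asymp r$, and also $h'_\beta(r)<1$.

\emph{Step 1: adding a distant shell.} Fix a rotation-invariant law $P_0$ with a smooth compactly supported density, and with $g_0(1)\le1/2$. In Steps 1 and 2, constants depend on $P_0$, and $R\to\infty$. Consider $\nu=(1-t)\nu_0+\nu_1$. Here $\nu_0$ is a law on the support of $P_0$, and $\nu_1$ has mass $t$ and is carried by $\{R\le|x|\le R+1/R\}$. Put $J(s)=R\int k_0(s,x)\nu_1(dx)$, and suppose that $\sup J/R\to0$. We claim that, with $\theta=s/|s|$,
\begin{equation}\label{e.shell}
[Q_\nu-Q_{\nu_0}-J\theta]_j=o(tR^j).
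\end{equation}
The law $\nu$ lies in a fixed $\mathcal K_L$, so $\zeta=\int k_\nu\,d\nu_1\lesssim J/R$ tends to zero uniformly. The function
\[
\psi_c=\psi_\nu+\log(1-\zeta)=\log\int e^{s\cdot x-\phi_\nu(x)}(1-t)\,\nu_0(dx)
\]
has a bounded gradient, and $Q_\nu=(1-\zeta)\nabla\psi_c+\int xk_\nu\,d\nu_1$. Apply Lemma \ref{l.cont} to $(\nu_0,\nu)$. It gives $K^*f=1+O(t)$ on the support of $P_0$, so $\nabla\psi_c=Q_{\nu_0}+O(t)$ by \eqref{e.ratio}. Also $[\zeta]_j\lesssim tR^{j-1}$.

For $x$ in the shell, $k_\nu$ and $k_0$ are $O(R^me^{-\sqrt R/2})$ unless $|s-\xi|\le R^{-1/4}$. On the latter set $\psi_\nu=\psi_c+o(1)$ oscillates by $o(1)$. As $k_\nu(\cdot,x)$ is the probability density proportional to $k_0e^{-\psi_\nu}$, we get $xk_\nu=R(\theta+o(1))k_0$ there. This proves \eqref{e.shell}.

Put $H=\omega(R)$ and $\eta=HR^{-q_j^*}$. Let $P_R=(1-\eta)P_0+\eta\lambda_R$, where $\lambda_R$ is a smooth rotation-invariant law on the shell. Let $\Psi(p)=\eta R\int k_0(p\theta,Re)\,d\sigma$ if $j=2$, and let $\Psi$ be the primitive of this function if $j=1$. Then $\|\Psi\|_\infty=\Psi(1)\asymp\eta R^j$. On the shell, $k_0(s,x)=(1+O(1/R))k_0(s,R\xi)$. For $\nu=P_R$, the function $J$ is radial, is $O(\eta R^2)=o(1)$, and concentrates near $p=1$. So \eqref{e.shell} gives
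\begin{equation}\label{e.pop}
\Phi_{P_R}(1)-\Phi_{P_0}(1)=(c_0+o(1))\Psi(1),\qquad c_0=h_1'(g_0(1))\in(0,1).
\end{equation}

\emph{Step 2: sampling from $P_R$.} Let $\nu$ be the empirical or the bootstrap law of a sample of size $n$.

\emph{Case A: $q_j>2j$.} Take $n=\lfloor R^{m+1}/H\rfloor$. Then $\sqrt n\,\eta R^j\to\infty$. Also $n\eta\to\infty$, because $q_j<m+1$, so $t/\eta\to1$ in probability. Bernstein's inequality on a net, as for $\mathcal E$, gives $\sup J/R\to0$ in probability, since $n/R^m\asymp R/H$. By \eqref{e.compact}, $\|\Phi_{\nu_0}-\Phi_{P_0}\|_\infty=O_P(n^{-1/2})$. Next,
\[
|e+Q_{\nu_0}+J\theta|=|e+Q_{\nu_0}|+J+O(\min(1,J)).
\]
The function $J$ is a sum of $nt$ terms of the form $Rk_0(\cdot,x)/n$, and $k_0(s,x)^{1/2}\asymp R^{-m/2}k_0(s,x/2)$. Therefore
\[
[\min(1,J)]_j\le[J^{1/2}]_j\lesssim nt\,(R/n)^{1/2}R^{-m/2+j-1}\asymp tR^jH^{-1/2}.
\]
Hence $\Phi_\nu=\Phi_{P_0}+\Psi+o_P(\eta R^j)$ uniformly in $p$.

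\emph{Case B: $j=2$ and $d\le5$.} Take $n=\lfloor R^4H^{-3/2}\rfloor$. Then $\sqrt n\,\eta R^2\to\infty$ but $n\eta\to0$. With probability tending to one no observation lies in the shell, so $\Phi_\nu=\Phi_{P_0}+O_P(n^{-1/2})$ uniformly in $p$.

Compare these expansions with \eqref{e.pop}. In both cases there is $\Lambda\asymp\eta R^j$, with $\sqrt n\Lambda\to\infty$, such that with probability tending to one
\begin{equation}\label{e.bias}
\pm\big(\widehat\Phi(1)-\Phi_{P_R}(1)\big)\ge2\Lambda,\qquad\|\widehat\Phi^B-\widehat\Phi\|_\infty=o(\Lambda).
\end{equation}
The sign is $+$ in Case A and $-$ in Case B.

\emph{Step 3: a single law.} Start from a smooth rotation-invariant $P^{(0)}$ carried by $\{|x|\le r_0\}$, where $r_0\le1/4$. Obtain $P^{(l)}$ from $P^{(l-1)}$ by adding a shell of radius $R_l$ as above, and let $P$ be the limit. Let the radii grow so fast that the following hold.
\begin{itemize}
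\item At stage $l$, $\sqrt{n_l}\Lambda_l\ge l$, and \eqref{e.bias} holds with probability at least $1-1/l$, with $\Lambda_l/l$ in place of $o(\Lambda)$.
\item $\eta_{l+1}\le\eta_l/2$, $\ n_l\sum_{i>l}\eta_i\le1/l$, and $|\Phi_P(1)-\Phi_{P^{(l)}}(1)|\le\Lambda_l$. The last bound can be arranged by Lemma \ref{l.cont}.
\item $\Sigma=\sum_l\eta_lR_l^{j+1}$ is as small as we wish. This is possible because $q_j^*>j+1$.
\end{itemize}
For small $\Sigma$, \eqref{e.k0} shows that all these laws lie in $\mathcal K_1$ and have $|Q|\le r_0+C\Sigma\le1/2$. The law $P$ has a smooth density and the required tail, and satisfies Assumption \ref{a.dir} by Remark \ref{r.dir}. It has $\inf g'>0$, and $\sup g'\le r_0^2+C\Sigma$ if $j=2$. For samples of size $n_l$ from $P$, \eqref{e.bias} holds with probability tending to one, with $\Phi_P$ and $\Lambda_l$ in place of $\Phi_{P_R}$ and $2\Lambda$.

\emph{Step 4: a pair in the null.} Let $Z\sim P$. Let $Z'$ have a smooth rotation-invariant density carried by $\{|x|\le1/4\}$. At $p=1$, the contribution function of $\beta e+Z'$ lies in $[\beta,\beta+1/4]$, and that of $e+Z$ lies in $[1,3/2]$. So the two values agree for some $\beta\in[3/4,3/2]$. Both laws satisfy Assumption \ref{a.rho}(b), and
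\[
(\inf g')^2\,p\lesssim\M'(p)\lesssim(\sup g')^2\,p
\]
with constants depending only on $d$. In Case A take $Y=e+Z$ and $X=\beta e+Z'$, with the support of $Z'$ very small. In Case B fix $Z'$ first, choose $r_0$ and $\Sigma$ very small, and take $X=e+Z$ and $Y=\beta e+Z'$.

In both cases $\M_Y-\M_X$ is nondecreasing and $T(1)=0$. If $j=2$, this gives $T\le0$. If $j=1$, then $T$ is convex and vanishes at both endpoints, so again $T\le0$. Now take $N_1=N_2=n_l$ and apply \eqref{e.compact} to $Z'$. With probability tending to one, $\mathcal S(\widehat T)\ge\widehat T(1)\ge\Lambda_l/2$. On the other hand $\|\widehat T^B-\widehat T\|_\infty=o_P(\Lambda_l)$, so $r_N^{-1/2}\hat c_{1-\alpha}=o_P(\Lambda_l)$ for every $\widehat B$. \qed

\pf{p.corr}
If $q_j\le2j$, this is Proposition \ref{p.test}. Otherwise $2j<m+1$. Take $R=n^{1/(m+1)}$. For $q\ge j$,
\begin{equation}\label{e.rate}
\delta_n(R)\lesssim R^{\,j-\min(q,m+1)}\,\E\br X^q .
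\end{equation}
Moreover $w_{n,R}\lesssim\br x^j$ and $w_{n,R}\to0$ pointwise. Dominated convergence for the variance gives $\hat\delta=\delta_n(R)+o_P(n^{-1/2})$. Let $\delta$ be the sum of the two quantities $\delta_n(R)$, and let $\epsilon_N$ denote any term of order $O_P(\sqrt N\delta)+o_P(1)$. Since $\log N\to\infty$,
\begin{equation}\label{e.margin}
(\epsilon_N-r_N^{1/2}\hat\gamma_N)_+=o_P(1).
\end{equation}
Also $\hat\gamma_N=o_P(1)$, by \eqref{e.rate} with $q=2j$.

By Proposition \ref{p.exp}(ii), $r_N^{1/2}(\widehat T-T)$ and $r_N^{1/2}(\widehat T^B-\widehat T)$ are within $\epsilon_N$ of their linear parts $\mathbb G_N$ and $\mathbb G_N^B$. Their norms are therefore $o_P(\inf\tau_N+r_N^{1/2}\hat\gamma_N)$. So the enlarged contact set has the properties used in the proof of Proposition \ref{p.test}. Under $H_0$, both $\mathcal F(r_N^{1/2}T+\mathbb G_N)$ and, conditionally, $\mathcal F_{\widehat B}(\mathbb G_N^B)$ converge in law to $\Xi$. For $\alpha<\alpha'<1/2$, let $c_{1-\alpha'}$ be the quantile of $\Xi$. Then
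\[
r_N^{1/2}\mathcal F(\widehat T)\le\mathcal F(r_N^{1/2}T+\mathbb G_N)+\epsilon_N,\qquad\hat c_{1-\alpha}\ge c_{1-\alpha'}-\epsilon_N .
\]
By \eqref{e.margin}, the rejection probability has upper limit at most $\alpha'$. Let $\alpha'\downarrow\alpha$.

Under an alternative, the corrected critical value is $o_P(r_N^{1/2})$ and $\mathcal F(\widehat T)\to\mathcal F(T)>0$. Finally, a moment of order greater than $q_j$ gives $r_N^{1/2}\hat\gamma_N=o_P(1)$ by \eqref{e.rate}, and the proof of Proposition \ref{p.test} applies. \qed

\pf{p.minimax}
(i) On $\mathcal P_q$ one value of $L$ serves for all laws, and Assumption \ref{a.rho}(b) holds uniformly. So $\Pr(\mathcal E)\to1$ uniformly, and the constants in \eqref{e.main} and the norms $\|v\|_{L^2(P;\mathbb W_j)}$ are uniformly bounded. Thus $\|\M_\nu-\M_P\|_{\mathbb D_j}=O_P(n^{-1/2}+\delta_n(R))$ uniformly.

If $q_j\le2j$, take $R=n^{1/4}$, which gives $\delta_n(R)\lesssim n^{-1/2}$. Otherwise take $R=n^{1/(m+1)}$ and use \eqref{e.rate}; in this case also $\hat\delta=\delta_n(R)+O_P(n^{-1/2})$ uniformly. It follows that $\|\widehat T-T\|_\infty$, $\|\widehat T^B-\widehat T\|_\infty$ and $\hat\gamma_N/\log N$ are uniformly $O_P(N^{-b_j(q)})$. It also follows that $\|\widehat T-T\|_\infty\le\hat\gamma_N+N^{-1/2}\log N$ with probability tending to one uniformly. These facts give (i).

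(ii) \emph{A family of laws.} Let $n=N_2$ and $R=n^{(1+\iota)/(m+1)}$, where $\iota>0$ is so small that $(1+\iota)b_j(q)<b$. Let $n_0=\lfloor c_1R^{m+1-q}\rfloor$, with $c_1>0$ chosen below. Since $2<q<m+1$, we have $n_0\to\infty$, and $n_0$ is smaller than $R^{m-1}$ by a power of $R$. Fix orthonormal vectors $e,e'$. For small $\gamma>0$, there are thus unit vectors $\xi_1,\dots,\xi_{n_0}$ within $R^{-\gamma}$ of $e'$, at mutual distances at least $R^{-1/2+\gamma}$. Put $w=R^{-1}e^{-R}\mathcal Z(Re)\asymp R^{-m-1}$. For $u\in[0,u_*]^{n_0}$, let $P_u$ be the normalization of
\[
\delta_0+w\sum_iu_i\delta_{R\xi_i},
\]
and let $Y=e+Z$ with $Z\sim P_u$. (For general $\varepsilon$, take $Y=e+\varepsilon Z$; only constants change.)

Put $J(s)=\sum_iu_ie^{-R\mathfrak d(s,\xi_i)}$. By \eqref{e.tri}, at each $s$ all exponentials but at most one are bounded by $e^{-R^{2\gamma}/8}$. So $J$ is bounded. Since $\int_{x\ne0}k_0\,dP_u\le J/R$, we have $P_u\in\mathcal K_1$. The equation $\int k\,dP_u=1$ then gives $e^{-\psi}=1+O(1/R)$, and hence $k=(1+O(1/R))k_0$. Uniformly in $s$ and $u$,
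\[
Q_Y=e+J(e'+o(1)),\qquad|Q_Y|=1+F(J)+o(J),\qquad F(y)=\sqrt{1+y^2}-1 .
\]
If $c_1u_*$ is small and $n$ is large, the law of $Y$ lies in $\mathcal P_q$. Indeed, the distant atoms contribute $O(c_1u_*)$ to the first constraint and $O(R^{-1/2})$ to the second.

\emph{The functional.} Put $\Lambda=n_0R^{j-1-m}\asymp R^{j-q}$, so that $\Lambda N^b\to\infty$. Then $[J]_j\lesssim\Lambda$. Up to an exponentially small error, $F(J)=\sum_iF(u_ie^{-R\mathfrak d(s,\xi_i)})$. Substituting $z=R\mathfrak d(s,\xi_i)$, we obtain
\[
[F(J)]_j=\Lambda\Big(\frac1{n_0}\sum_i\Gamma(u_i)+o(1)\Big),\qquad\Gamma(u)=c_2\int_0^\infty F(ue^{-z})z^{m-j}dz,
\]
with $c_2>0$. Let $\bar\Phi(p)=\MM_Y(p)/p$ if $j=1$, and $\bar\Phi(p)=\M_Y(p)$ if $j=2$. The functions $J$ and $F(J)$ are convex, so their spherical averages are nondecreasing in $p$. Consequently
\begin{equation}\label{e.func}
\text{both}\quad\sup_p\bar\Phi(p)\quad\text{and}\quad\bar\Phi(1)\quad\text{equal}\quad1+\Lambda\Big(\frac1{n_0}\sum_i\Gamma(u_i)+o(1)\Big).
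\end{equation}

\emph{Two priors.} The function $\Gamma$ is continuous, positive for $u>0$, and $O(\min(u,u^2))$. So it is not a polynomial. Fix an integer $l_0>1+1/\iota$. Some finite difference $\sum_l(-1)^l\binom{l_0}{l}\Gamma(u_0+lh)$, with $u_0\ge0$ and $h>0$, is nonzero. Normalizing its even and odd weights gives two laws $\Pi_0,\Pi_1$ on an interval $[0,u_*]$. They have the same moments of all orders below $l_0$, and may be labeled so that $\Pi_0\Gamma<\Pi_1\Gamma$. This fixes $u_*$, and then $c_1$.

Let $X$ be the constant vector $(1+\bar\Gamma\Lambda)e$, where $\bar\Gamma=(\Pi_0\Gamma+\Pi_1\Gamma)/2$. Its law lies in $\mathcal P_q$ for large $n$. Draw the $u_i$ independently from $\Pi_0$ or from $\Pi_1$. By \eqref{e.func} and the law of large numbers, with probability tending to one, $T\le0$ under $\Pi_0$, and $T(1)\ge c\Lambda\ge N^{-b}$ under $\Pi_1$.

\emph{The mixtures are indistinguishable.} Observe a Poisson process with intensity $2n(\delta_0+w\sum u_i\delta_{R\xi_i})$. With probability tending to one it has at least $n$ points, and $n$ of them chosen at random form a sample from $P_u$. It therefore suffices to compare the two Poisson mixtures. Their counts are independent, and the count at the origin has the same law under both. The count at $R\xi_i$ is mixed Poisson with mean $yu_i$, where $y=2nw\asymp n^{-\iota}$. Expand $e^{-yu}(yu)^l/l!$ in powers of $u$. All terms of degree below $l_0$ cancel between $\Pi_0$ and $\Pi_1$. The total variation distance between the mixtures is thus at most
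\[
n_0\sum_{l\ge l_0}\frac{(2yu_*)^l}{l!}\lesssim n^{1+\iota-\iota l_0}\to0 .
\]
The risk of any test is at least one minus this distance, up to $o(1)$. \qed

\end{document}
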